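# Sharp Limits for False Nondiscovery Envelopes in Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how tight a confidence envelope for the false nondiscovery proportion can be when every nonzero mean is at least a fixed $\epsilon>0$. We treat homogeneous, unit-variance Gaussian noise with integrable correlation and a spectral density bounded below by an inverse polynomial. First, envelopes obtained by testing each set with only the data in that set are inconsistent in the worst case, whatever statistic is used. Second, on a domain of volume $n$, the smallest worst-case excess of any envelope at a fixed threshold is
$$\exp\{-(2\sqrt{\kappa\epsilon}+o(1))(\log n)^{3/4}\}.$$
The constant $\kappa\in(0.265,0.273)$ comes from a planar obstacle problem and does not depend on the covariance or the dimension. The same formula holds for the false discovery proportion. The spectral condition cannot be dropped: with real-analytic noise observed on a continuum, a large null set can be recovered exactly with high probability.

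*Keywords:* confidence envelopes, false nondiscovery proportion, minimax lower bounds, random fields.

## 1. INTRODUCTION

In this paper, we ask how far the confidence envelopes of Perone Pacifico, Genovese, Verdinelli and Wasserman (2003), hereafter PGVW, can be improved. Their Section 4 bounds the false nondiscovery proportion of a random field under a minimum effect size. Their Section 7 finds the bound very conservative and conjectures that replacing the supremum statistic might tighten it. We show that changing the statistic has limited effect, and we find the best accuracy available to any method.

Let $S$ be a cube in $\mathbb R^d$ or $\mathbb Z^d$, let $\lambda$ be Lebesgue or counting measure, and put $n=\lambda(S)\ge3$. We observe $X=\mu+Z$ on $S$, where $\mu\ge0$ is an unknown Borel function. The noise $Z$ is a homogeneous Gaussian field with continuous paths, mean zero, variance one and known correlation $\rho$. The field is fixed and $n\to\infty$. We use two conditions.

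**(A)** $\|\rho\|_1=\int|\rho|\,d\lambda<\infty$.

**(B)** For some $c_1,c_2>0$, the Fourier transform satisfies $\hat\rho(\omega)\ge c_1(1+|\omega|)^{-c_2}$ for all $\omega$.

Both hold for independent pixels, for Matérn fields, and for the squared exponential covariance on any fixed grid.

Write $S_0=\{\mu=0\}$ and $S_1=S\setminus S_0$. The false discovery and false nondiscovery proportions (FDP and FNP) at threshold $t$ are
$$\Gamma(t)=\frac{\lambda(S_0\cap\{X\ge t\})}{\lambda(\{X\ge t\})},\qquad \Lambda(t)=\frac{\lambda(S_1\cap\{X<t\})}{\lambda(\{X<t\})},\tag{1}$$
with $0/0=0$. Fix $\epsilon>0$ and $\alpha,p\in(0,1)$. Let $\mathcal P_\epsilon$ be the class of means with values in $\{0\}\cup[\epsilon,\infty)$, and let $\mathcal P_{\epsilon,p}$ be the subclass with $\lambda(S_1)\le pn$.

A statistic $\bar\Lambda$ is an *envelope* on a class if $\mathbb P_\mu(\Lambda(t)\le\bar\Lambda(t)\text{ for all }t)\ge1-\alpha$ throughout the class. We measure its conservativeness by the *excess*
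$$\operatorname{exc}_t(\bar\Lambda)=\sup_{\mu\in\mathcal P_{\epsilon,p}}\mathbb E_\mu\big(\bar\Lambda(t)-\Lambda(t)\big)_+ .$$
Envelopes $\bar\Gamma$ and their excess are defined likewise. Put
$$\delta_n(x)=\exp\{-2\sqrt{x\epsilon}\,(\log n)^{3/4}\}.\tag{2}$$
Our results, for fixed $t$, are as follows.

1. Under (A) and (B), the PGVW construction has excess bounded away from zero for every choice of tests that use only the data in the tested set (Theorem 1).
2. Under (A) and (B), every FNP or FDP envelope has excess at least $\delta_n(\kappa+o(1))$ (Theorem 2). The constant is defined in Section 3 and satisfies $1.03<2\sqrt\kappa<1.05$.
3. Under (A), explicit envelopes with finite-sample coverage have excess at most $\delta_n(\kappa-o(1))$ (Theorem 3). The FDP envelope is valid for all $\mu\ge0$ and does not use $\epsilon$.
4. For real-analytic noise on $\mathbb R^d$ satisfying (A), the excess can be as small as $e^{-c\sqrt n}$ (Theorem 4).

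Envelopes based on test inversion were developed by Genovese and Wasserman (2004) and Goeman and Solari (2011). Meah, Blanchard and Roquain (2023) study the consistency of FDP envelopes. Meinshausen and Rice (2006), Cai, Jin and Low (2007) and Carpentier and Verzelen (2019) give lower confidence bounds for the amount of signal, whereas the FNP requires an upper bound. Our envelopes optimize over a confidence set of effect distributions. Brennan, Vinayak and Jamieson (2020) use this device with the Kolmogorov–Smirnov distance.

The closest work is that of Carpentier, Delattre, Roquain and Verzelen (2021). For independent data with a fixed fraction of nulls, they estimate the smallest mean at the optimal rate $(\log n)^{-3/2}$, using Chebyshev polynomials and the empirical Laplace transform. That rate is the size of $\epsilon$ at which the exponent in (2) has order one, so their work foreshadows the power $3/4$. We borrow their use of the Laplace transform. Their bounds match up to constant factors, which in our problem would stand in the exponent. To our knowledge, the exact exponent and Theorem 1 are new even for independent data.

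## 2. TESTS THAT USE ONLY THE TESTED SET

PGVW test the hypothesis $A\subset S_1$ for each set $A$, at level $\alpha$ over $\mathcal P_\epsilon$. With $\mathcal A$ the class of retained sets, they report
$$\bar\Lambda(t)=\sup_{A\in\mathcal A}\frac{\lambda(A\cap\{X<t\})}{\lambda(\{X<t\})}.\tag{3}$$
Call this envelope *internal* if the test of each $A$ depends on the data only through the restriction of $X$ to $A$. Suprema, integrals, cluster sizes and goodness-of-fit statistics computed on $A$ all qualify.

Our lower bounds place independent observations inside the field. Proofs of all lemmas and theorems are in Section 7.

**Lemma 1** *Assume (A) and (B), and let $\epsilon'>\epsilon$. There are a continuous, compactly supported $h$ with $|h|\le1$ and a set $Q$ with $\lambda(Q)>0$ on which $h\ge\epsilon/\epsilon'$, with the following property. For large $n$, there are $N\asymp n$ translates $h_i=h(\cdot-s_i)$ whose supports are disjoint, lie in $S$ and have total measure at most $pn$, and*
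$$Z\overset d=Z'+\sum_{i=1}^N\xi_ih_i ,$$
*where the $\xi_i$ are independent standard normals and $Z'$ is an independent continuous field.*

Let $Q_i=Q+s_i$ and $E=\bigcup_i(\operatorname{supp}h_i\setminus Q_i)$. For $\theta_i\in\{0\}\cup[\epsilon',4\log n]$, set
$$\mu_\theta=\sum_i\theta_ih_i+(5\log n)1_E .$$
Then $\mu_\theta\ge\log n$ on $E$. For large $n$, we have $\mu_\theta\in\mathcal P_{\epsilon,p}$ and $S_1=E\cup\bigcup_{\theta_i\ne0}Q_i$. Under $\mu_\theta$ we may write
$$X=\sum_iY_ih_i+(5\log n)1_E+Z',\qquad Y_i=\theta_i+\xi_i.\tag{4}$$

**Theorem 1** *Assume (A) and (B). For every $t$ and $C\ge1$ there is $c>0$ such that, uniformly over internal envelopes,*
$$\sup_{\mu\in\mathcal P_{\epsilon,p}}\mathbb P_\mu\big(\bar\Lambda(t)\ge C\Lambda(t)+c\big)\ge1-\alpha-o(1).$$

**Remark 1** Take independent pixels, $\epsilon=1$ and $t=2$, and give each pixel mean 2 with probability $0.01$ and mean 0 otherwise. The FNP converges to about $0.005$. The proof of Theorem 1, with one $h_i$ per pixel and $\epsilon'=\epsilon$, shows that every internal envelope exceeds $0.10$ with probability at least $1-\alpha-o(1)$. ■

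## 3. AN EXTREMAL PROBLEM

Let $\mathbb H=\{z\in\mathbb C:\Re z>0\}$ and $\psi(z)=\frac12(1-|z|^2)_+$. Let $u$ be the smallest superharmonic function on $\mathbb H$ with $u\ge\psi$. Our constant is
$$\kappa=\lim_{a\to+\infty}a\,u(a).\tag{5}$$
For $z,w\in\mathbb H$, put
$$k(z,w)=\frac1{2\Re w}\log\left|\frac{z+\bar w}{z-w}\right|,$$
and extend this by continuity to $k(z,w)=\Re z/|z-w|^2$ when $\Re w=0$.

**Lemma 2** *The limit (5) exists, and $u=\int k(\cdot,w)\,dm(w)$ for a positive measure $m$ on $\overline{\mathbb H}$ of total mass $\kappa$. Moreover, $\liminf_{|z|\to\infty}u(z)/\Re(1/z)\ge\kappa$, and*
$$\frac5{6\pi}\le\kappa\le\frac2{3\pi}\sqrt{1+\frac{32}{5\pi^2}}.$$

For a finite measure $\nu$ on $[0,\infty)$, possibly signed or complex, let $\|\nu\|$ be its total variation and let $M_\nu(z)=\int e^{-z\theta}d\nu(\theta)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $x_-=\max(-x,0)$. The next two lemmas determine how large an atom at zero can be hidden by mass beyond $\epsilon$.

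**Lemma 3** *Let $0<\kappa'<\kappa$. The following holds for all large $L$. Suppose $\nu$ is a real signed measure on $[0,\infty)$ with $\|\nu\|\le1$, its restriction to $[0,\epsilon)$ is nonnegative, and*
$$|M_\nu(z)|\le e^{(|z|^2-L)/2}\qquad(z\in\mathbb H,\ |z|\le\sqrt L).$$
*Then $\nu\{0\}\le\exp\{-2\sqrt{\kappa'\epsilon}\,L^{3/4}\}$.*

**Lemma 4** *Let $0<\eta<1/4$. For some $C$ and all large $L$, there is a real signed measure $\nu$ on $\{0\}\cup[\epsilon,L]$ with total mass zero and $\|\nu\|\le1$ such that*
$$\nu\{0\}\ge\exp\{-2\sqrt{\kappa\epsilon}\,L^{3/4}-C\sqrt L\},\qquad |\nu*\varphi(x)|\le e^{-(1-\eta)L/2-x_-^2/4}\quad(x\in\mathbb R).$$

The proof of Lemma 4 uses measures whose Laplace transforms are Blaschke products. This idea comes from the theory of Müntz polynomials; see Newman (1976).

## 4. THE LOWER BOUND

The positive and negative parts of the measure in Lemma 4 yield two priors for $\theta$. They give different null areas but nearly the same law for $X$. We compare them by the two-prior method, as in Lepski, Nemirovski and Spokoiny (1999).

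**Theorem 2** *Assume (A) and (B). Fix $t$ and $\kappa'>\kappa$. For all large $n$, all envelopes $\bar\Lambda$ and $\bar\Gamma$ on $\mathcal P_{\epsilon,p}$ satisfy*
$$\operatorname{exc}_t(\bar\Lambda)\ge\delta_n(\kappa'),\qquad\operatorname{exc}_t(\bar\Gamma)\ge\delta_n(\kappa').$$

## 5. ENVELOPES THAT ATTAIN THE BOUND

The following procedure uses the whole field to bound $\pi_0=\lambda(S_0)/n$. Put $L=\log n$ and $\mathbb D=\{z\in\mathbb H:|z|<\sqrt L+2\}$. Let $\|g\|_*^2$ be the area average of $|g(z)|^2e^{-|z|^2}$ over $\mathbb D$.

1. Compute $\hat M(z)=n^{-1}\int_Se^{-zX(s)-z^2/2}\,d\lambda(s)$ for $z\in\mathbb D$.

2. Let $\mathcal G$ be the set of probability measures $G$ on $[0,\infty)$ with
$$\|\hat M-M_G\|_*^2<r_n:=\frac{2\|\rho\|_1\exp(L^{4/5})}{\alpha n}.$$

3. Let $\bar\pi$ be the supremum of $G\{0\}$ over $\mathcal G$. Let $\underline\pi$ be its infimum over those $G\in\mathcal G$ with no mass in $(0,\epsilon)$. If the relevant set is empty, take $\bar\pi=1$ or $\underline\pi=0$.

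4. With $F(t)=\lambda(\{X<t\})/n$ and $J=\max\{1,\lfloor(\alpha n/\|\rho\|_1)^{1/4}\rfloor\}$, report
$$\bar\Lambda(t)=1-\frac{\underline\pi\,\Phi(t)-2/J}{F(t)},\qquad\bar\Gamma(t)=\frac{\bar\pi(1-\Phi(t))+2/J}{1-F(t)}.\tag{6}$$
Truncate both to $[0,1]$, and report 1 when a denominator vanishes.

**Theorem 3** *Assume (A). For every $n\ge3$, $\bar\Lambda$ in (6) is an envelope on $\mathcal P_\epsilon$, and $\bar\Gamma$ is an envelope on the class of all $\mu\ge0$. If $0<\kappa'<\kappa$ and $n$ is large, then*
$$\operatorname{exc}_t(\bar\Lambda)\le\delta_n(\kappa'),\qquad\operatorname{exc}_t(\bar\Gamma)\le\delta_n(\kappa')$$
*for all $t$ with $n^{-1/8}\le\Phi(t)\le1-n^{-1/8}$.*

**Remark 2** The definition of $\bar\Gamma$ does not involve $\epsilon$. Under (A) and (B), this one envelope therefore attains the optimal exponent for every fixed $\epsilon$. ■

## 6. THE ANALYTIC CASE

PGVW simulate from $\rho(s)=e^{-b|s|^2}$. On a fixed grid, this field satisfies (B). On the continuum, its paths are real-analytic and the answer changes.

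**Theorem 4** *Let $Z$ satisfy (A) and have real-analytic paths on $\mathbb R^d$. For large $n$, there are FNP and FDP envelopes on $\mathcal P_\epsilon$ whose excess at every $t$ is at most*
$$\sqrt n\,\exp\{-\epsilon^2\sqrt n/(8\|\rho\|_1)\}.\tag{7}$$
*For $\mu\in\mathcal P_{\epsilon,p}$, the set $S_0$ itself can be recovered with error probability at most (7).*

## 7. PROOFS

Gebelein's (1941) inequality states that, for a bivariate normal pair with correlation $r$, square-integrable functions of the two coordinates have correlation at most $|r|$ in absolute value. Hence, for every $\mu$, every $t$ and every fixed Borel set $A\subset S$,
$$\operatorname{Var}\big(\lambda(A\cap\{X<t\})/n\big)\le\|\rho\|_1/(4n).\tag{8}$$

**Proof of Lemma 1.** Consider $\mathbb R^d$ first. The reproducing kernel Hilbert space $\mathcal H$ of $Z$ has norm $\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat g|^2/\hat\rho$, and $|g|\le\|g\|_{\mathcal H}$ pointwise. By (B), it contains $C_c^\infty$. If $g$ is orthogonal to $C_c^\infty$, the tempered distribution $\hat g/\hat\rho$ vanishes, so $C_c^\infty$ is dense. Since $\|\rho\|_{\mathcal H}=\rho(0)=1$, approximating $c\rho$ with $\epsilon/\epsilon'<c<1$ gives $h\in C_c^\infty$ with $\|h\|_{\mathcal H}<1$ and $h(0)>\epsilon/\epsilon'$. Let $Q$ be a small ball about 0.

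For an integer $D$ and finitely many real coefficients $a_j$, $j\in\mathbb Z^d$,
$$\Big\|\sum_ja_jh(\cdot-Dj)\Big\|_{\mathcal H}^2=(2\pi)^{-d}\int\Big|\sum_ja_je^{-iDj\cdot\omega}\Big|^2\,\frac{|\hat h(\omega)|^2}{\hat\rho(\omega)}\,d\omega.$$
The first factor in the integrand has average $\sum a_j^2$ on each cube of side $2\pi/D$. The second is continuous and rapidly decreasing, so its upper Riemann sums converge to its integral. The right side is thus at most $\sum a_j^2$ for large $D$.

Take as the $s_i$ the points of $D\mathbb Z^d$ for which $\operatorname{supp}h_i\subset S$. The claims about supports hold when $D$ is a large constant. By duality, $\sum_i\langle g,h_i\rangle^2\le\|g\|_{\mathcal H}^2$ for all $g\in\mathcal H$. Therefore $\rho(s-r)-\sum_ih_i(s)h_i(r)$ is a covariance function. Let $Z'$ be a centered Gaussian field with this covariance. It has a continuous version because $Z'+\sum\xi_ih_i$ does.

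On $\mathbb Z^d$, use finitely supported functions, integrate over the torus and take $Q=\{0\}$. □

**Proof of Theorem 1.** Apply Lemma 1 with any $\epsilon'>\epsilon$. Let the $\theta_i$ be independent, equal to $2\epsilon'$ with probability $q$ and to 0 otherwise. By the arithmetic-geometric mean inequality, the density of $Y_i$ satisfies
$$f(y)=(1-q)\varphi(y)+q\varphi(y-2\epsilon')\ge r\varphi(y-\epsilon'),\qquad r=2\sqrt{q(1-q)}\,e^{-\epsilon'^2/2}.$$
Mark each index $i$ independently with probability $r\varphi(Y_i-\epsilon')/f(Y_i)$, and let $A$ be the union of the marked $Q_i$.

The marks are independent Bernoulli$(r)$ variables. Given the marks, the marked $Y_i$ are independent $N(\epsilon',1)$ variables, independent of $Z'$. By (4), the restriction of $X$ to $A$ then has the same law as under $\mu_{(\epsilon',\dots,\epsilon')}$. For that mean, $A\subset S_1$ is true. Since the test is internal, $A$ is retained with probability at least $1-\alpha$.

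Put $v(x)=\int_Q\Phi(t-xh)\,d\lambda>0$. Apply (8) conditionally on the marks, and separately conditionally on $\theta$. With the law of large numbers, this gives
$$\frac{\lambda(A\cap\{X<t\})}N\to r\,v(\epsilon'),\qquad\frac{\lambda(S_1\cap\{X<t\})}N\to q\,v(2\epsilon')$$
in probability. The set $E$ does not contribute, because $\mu_\theta\ge\log n$ there.

As $q\to0$ we have $r/q\to\infty$, so we can fix $q$ with $r\,v(\epsilon')>Cq\,v(2\epsilon')$. The denominator in (3) is at most $n$, and $N\asymp n$. Thus $\bar\Lambda(t)-C\Lambda(t)\ge c$ with probability at least $1-\alpha-o(1)$ on average over $\theta$, and hence for some $\theta$. □

**Proof of Lemma 2.** We use two standard facts. The least superharmonic majorant of a bounded continuous obstacle is continuous, and is harmonic wherever it exceeds the obstacle (Heinonen, Kilpeläinen and Martio, 1993, Chapter 8). A positive superharmonic function on $\mathbb H$ equals $c\,\Re z+\int k(z,w)\,dm(w)$, with $c\ge0$ and $m$ a positive measure on $\overline{\mathbb H}$ that vanishes on open subsets of $\mathbb H$ where the function is harmonic (the Riesz and Herglotz representations; Armitage and Gardiner, 2001).

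*Representation.* The harmonic function $\Re\frac1{1+z}$ majorizes $\psi$, so $0<u\le\Re\frac1{1+z}$. Hence $c=0$, and the contact set $D=\{u=\psi\}$ lies in the unit disc. Write
$$k(z,w)=\frac{\Re z}{|z-w|^2}\cdot\frac{\log(1+y)}y,\qquad y=\frac{4\Re z\,\Re w}{|z-w|^2}.$$
This shows that $k(z,w)/\Re(1/z)\to1$ as $|z|\to\infty$, uniformly for bounded $w$. By Fatou's lemma, $m$ is finite. For $a\ge2$ we have $a\,k(a,w)\le4$ on the support of $m$, so $a\,u(a)\to m(\overline{\mathbb H})$. Restricting $m$ to bounded sets gives the claim about the lower limit.

For each real $b$, the function $\psi(ib)+\Re\sqrt{z-ib}$ is a harmonic majorant of $\psi$. So $u$ extends continuously to the imaginary axis, where it equals $\psi$. Note also that the Poisson integral $P$ of a bounded function $g\ge0$ on that axis satisfies $aP(a)\to\pi^{-1}\int g$.

*Lower bound on $\kappa$.* The map $z\mapsto z-1/(4z)$ sends $\mathbb H\cap\{|z|>1/2\}$ conformally onto $\mathbb H$, and the semicircle onto $[-i,i]$. After this change of variable, $u$ dominates the Poisson integral of the boundary values of $\psi$. Hence
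$$\pi\kappa\ge2\cdot\frac38+\int_{1/2}^1(1-b^2)\Big(1-\frac1{4b^2}\Big)db=\frac56.$$

*Upper bound on $\kappa$.* For $x>0$, the function $u(z+x)+x\Re z+x^2/2$ is a superharmonic majorant of $\psi$. It follows that $z+x\in D$ implies $z\in D$ for $z\in\mathbb H$. So $\Omega=\mathbb H\setminus D$ is stable under shifts to the right, and is simply connected. It is also symmetric about the real axis.

Let $f:\mathbb H\to\Omega$ be the conformal map with $f(z)=z+O(1/z)$ at infinity. By reflection, the rays $\{ib:|b|>1\}$ correspond to rays $\{is:|s|>q\}$, and $|f(is)|\le1$ for almost all $|s|<q$. The function $u\circ f$ is bounded and harmonic, with boundary values $\psi\circ f$. Therefore
$$\pi\kappa=q-I/2,\qquad I=\int_{-q}^q|f(is)|^2ds.$$

The function $v(s)=\Re f(is)\ge0$ vanishes outside $[-q,q]$, and
$$\Im f(is)=s-\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(r)}{s-r}\,dr.$$
Multiply by $s$ and integrate over $[-q,q]$. For $|r|<q$,
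$$\frac1\pi\,\mathrm{p.v.}\!\int_{-q}^q\frac{s\,ds}{s-r}=\frac2\pi\Big(q-r\operatorname{artanh}\frac rq\Big)\le\frac2\pi\Big(q-\frac{r^2}q\Big).$$
With $\tau=1+32/(5\pi^2)$, the Cauchy–Schwarz inequality gives
$$\frac23q^3\le\int_{-q}^q\Big[s\,\Im f(is)+\frac2\pi\Big(q-\frac{s^2}q\Big)v(s)\Big]ds\le\Big(\frac23\tau q^3I\Big)^{1/2}.$$
Thus $\pi\kappa\le q-q^3/(3\tau)\le\frac23\sqrt\tau$. □

**Proof of Lemma 3.** Assume $\nu\ne0$. The function $-L^{-1}\log|M_\nu(\sqrt L\,z)|$ is superharmonic and majorizes $\psi$, so it majorizes $u$. Fix $\kappa''\in(\kappa',\kappa)$ and put $K=\kappa''L^{3/2}$. By Lemma 2, there is $R\ge1$, independent of $L$ and $\nu$, such that
$$|M_\nu(z)e^{K/z}|\le1\quad\text{on }\mathcal C=\{z\in\mathbb H:|z|=R\sqrt L\}.\tag{9}$$

Let $\nu_0\ge0$ be the restriction of $\nu$ to $[0,\epsilon)$. Then $M_\nu=M_{\nu_0}+e^{-\epsilon z}H$, where $H$ is analytic on $\mathbb H$, and is continuous and bounded by 1 on $\overline{\mathbb H}$. Orient $\mathcal C$ counterclockwise. We have
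$$\int_{\mathcal C}M_{\nu_0}e^{\epsilon z+K/z}\frac{dz}{iz}=\int_{\mathcal C}M_\nu e^{\epsilon z+K/z}\frac{dz}{iz}-\int_{\mathcal C}He^{K/z}\frac{dz}{iz}.\tag{10}$$

By (9), the first term on the right has modulus at most $\pi e^{\epsilon R\sqrt L}$. In the second, deform $\mathcal C$ into the semicircle of radius $K$ and two segments of the imaginary axis. This bounds its modulus by $\pi e+2\log K$.

For the left side, let $c\ge0$. The integral of $e^{cz+K/z}\,dz/(iz)$ around the full circle is
$$2\pi\sum_{j\ge0}\frac{(cK)^j}{(j!)^2}=2\pi I_0(2\sqrt{cK}),$$
where $I_0\ge1$ is the modified Bessel function. The left semicircle contributes at most $\pi$ in modulus. So the integral over $\mathcal C$ has real part at least $\pi I_0(2\sqrt{cK})$. Set $c=\epsilon-\theta$ and integrate against $d\nu_0(\theta)$. Then (10) yields
$$\pi\,\nu\{0\}\,I_0(2\sqrt{K\epsilon})\le\pi e^{\epsilon R\sqrt L}+\pi e+2\log K.$$
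The lemma follows because $\log I_0(x)\sim x$ and $\kappa''>\kappa'$. □

**Proof of Lemma 4.** Put $\sigma=\eta/8$ and $y=\sigma\sqrt L$.

*Step 1: a Blaschke product.* Let $m_l$ be finitely supported positive measures on $\mathbb H$, of mass $\kappa$, converging weakly to $m$. The kernel $k$ is nonnegative and jointly lower semicontinuous. So $z_l\to z\in\mathbb H$ implies
$$\liminf_l\int k(z_l,w)\,dm_l(w)\ge u(z)\ge\psi(z).$$
By compactness, some $m_l=\sum_jc_j\delta_{w_j}$ has potential at least $\psi-\sigma$ on $\{z+\sigma:z\in\overline{\mathbb H},|z|\le1\}$. Since $\psi$ is 1-Lipschitz and vanishes outside the unit disc,
$$\sum_jc_jk(z+\sigma,w_j)\ge\psi(z)-2\sigma\qquad(z\in\overline{\mathbb H}).$$

Form a list $(z_i)$ by repeating each $\sqrt L\,w_j$ exactly $\lceil Lc_j/(2\Re w_j)\rceil$ times. Put $a_i=\Re z_i$ and
$$B(z)=\prod_i\frac{z-z_i}{z+\bar z_i},\qquad K=2\sum_ia_i=\kappa L^{3/2}+O(\sqrt L).$$
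Then $a_{\max}:=\max_i a_i=O(\sqrt L)$, and
$$|B(z+y)|\le e^{2\sigma L}\min\{1,e^{(|z|^2-L)/2}\}\qquad(z\in\overline{\mathbb H}).\tag{11}$$

*Step 2: opening the gap.* On $[0,\infty)$, let $\beta$ be the convolution of the measures $\delta_0-2a_ie^{-\bar z_i\theta}d\theta$. Let $\gamma$ be the convolution of the measures $\delta_0+2a_ie^{z_i\theta}d\theta$. For $\Re z>a_{\max}$, their Laplace transforms are $B$ and $1/B$, so $\beta*\gamma=\delta_0$. If $\gamma_\epsilon$ is the restriction of $\gamma$ to $[0,\epsilon]$, it follows that $\beta*\gamma_\epsilon$ agrees with $\delta_0$ on $[0,\epsilon]$.

With $x=a_{\max}+\sqrt{K/\epsilon}$,
$$\|\gamma_\epsilon\|\le e^{\epsilon x}\prod_i\Big(1+\frac{2a_i}{x-a_i}\Big)\le\exp\{2\sqrt{K\epsilon}+\epsilon a_{\max}\}.$$

Next write $\beta=\delta_0+g(\theta)d\theta$. On the imaginary axis, $|1-B|^2=2\Re(1-B)$. The function $\Re(1-B)$ is the Poisson integral of its boundary values, and $a\,\Re(1-B(a))\to K$. Plancherel's theorem therefore gives $\int|g|^2=K$. By Cauchy–Schwarz, $\int e^{-y\theta/2}d|\beta|\le1+\sqrt{K/y}$.

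Define
$$W=2\big(1+\sqrt{K/y}\big)\|\gamma_\epsilon\|,\qquad d\nu_1=W^{-1}e^{-y\theta}\,d(\beta*\gamma_\epsilon).$$
This measure lives on $\{0\}\cup[\epsilon,\infty)$ and satisfies
$$\nu_1\{0\}=1/W,\qquad\int e^{y\theta/2}d|\nu_1|\le\tfrac12,\qquad|M_{\nu_1}(z)|\le|B(z+y)|.$$
Also, $\log W\le2\sqrt{\kappa\epsilon}\,L^{3/4}+O(\sqrt L)$.

*Step 3: Gaussian smoothing.* For $a\ge0$ and $z=a+ib$, Fourier inversion gives
$$\nu_1*\varphi(x)=\frac1{2\pi}\int M_{\nu_1}(z)e^{z^2/2+zx}\,db.$$
By (11), the integrand has modulus at most $e^{2\sigma L+a^2+ax}\min\{e^{-b^2/2},e^{-L/2}\}$. Taking $a=x_-/2$, we obtain
$$|\nu_1*\varphi(x)|\le\sqrt L\,e^{2\sigma L-L/2-x_-^2/4}.$$

*Step 4: corrections.* Take the real part of $\nu_1$ and discard its part beyond $L$, which has variation at most $e^{-yL/2}$. Then adjust the atom at zero to make the total mass zero. By (11) at $z=0$, the adjustment is at most $e^{2\sigma L-L/2}+e^{-yL/2}=o(1/W)$. Since $\varphi(x-\theta)\le e^{-x_-^2/4}$ for $\theta\ge0$, and $2\sigma<\eta/2$, the resulting measure has all the stated properties. □

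**Proof of Theorem 2.** Choose $\epsilon'>\epsilon$ and $\eta\in(0,1/4)$ with $\kappa\epsilon'(1-2\eta)^{-3/2}<\kappa'\epsilon$. Apply Lemma 4 with gap $\epsilon'$ and $L=(\log n)/(1-2\eta)$. With $\nu_\pm$ the positive and negative parts of $\nu$, define the probability measures
$$G_\pm=\nu_\pm+\tfrac14\operatorname{Unif}[\epsilon',2L]+\big(\tfrac34-\tfrac12\|\nu\|\big)\delta_0.$$
The densities $f_\pm=G_\pm*\varphi$ are at least $\varphi/4$ everywhere, and at least $c/L$ on $[0,2L]$. Bound $(\sqrt{f_+}-\sqrt{f_-})^2$ by $(\nu*\varphi)^2/f_+$ on $[-2L,2L]$, and by $|\nu*\varphi|$ elsewhere. This gives
$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le CL^2e^{-(1-\eta)L}+2(1-\Phi(L))=o(1/n).$$

Draw the $\theta_i$ in (4) independently from $G_+$, or independently from $G_-$. This is allowed because $2L\le4\log n$. The two laws of $(Y_1,\dots,Y_N)$ are at total variation distance $o(1)$. By (4), so are the two laws of $X$.

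Let $\pi_\pm$ be the prior means of $\lambda(S_0)/n$. Then
$$\Delta:=\pi_+-\pi_-=\nu\{0\}N\lambda(Q)/n,\qquad\Delta/\delta_n(\kappa')\to\infty.$$
Let $V=\lambda(S_0\cap\{X<t\})/n$. By (8) and the binomial variance, $|V-\pi_\pm\Phi(t)|\le n^{-1/4}$ with probability tending to one under the respective priors.

Note that $V=F(t)(1-\Lambda(t))$, and consider the statistic $T=F(t)(1-\bar\Lambda(t))$. Coverage implies that, under $G_-$,
$$T\le\pi_-\Phi(t)+n^{-1/4}$$
with probability at least $1-\alpha-o(1)$. This event depends only on $X$, so the same is true under $G_+$. Hence, under $G_+$ and with probability at least $1-\alpha-o(1)$,
$$F(t)\big(\bar\Lambda(t)-\Lambda(t)\big)=V-T\ge\Delta\Phi(t)-2n^{-1/4}\ge\Delta\Phi(t)/2.$$
Since $F(t)\le1$, taking expectations proves the FNP bound.

For the FDP, coverage gives $(1-F(t))\bar\Gamma(t)\ge\pi_+(1-\Phi(t))-n^{-1/4}$ with probability at least $1-\alpha-o(1)$ under $G_+$, and hence under $G_-$. Under $G_-$, we also have $(1-F(t))\Gamma(t)\le\pi_-(1-\Phi(t))+n^{-1/4}$ with probability tending to one. Subtract and take expectations. □

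**Proof of Theorem 3.** *Coverage.* Let $G_\mu$ be the law of $\mu(s)$ for $s$ uniform on $S$. The variable $e^{-zX(s)-z^2/2}$ has mean $e^{-z\mu(s)}$. Its covariance with the corresponding variable at $r$ has modulus
$$\big|e^{-z\mu(s)-\bar z\mu(r)}\big(e^{|z|^2\rho(s-r)}-1\big)\big|\le|\rho(s-r)|\,e^{|z|^2}.$$
Thus $\mathbb E\|\hat M-M_{G_\mu}\|_*^2\le\|\rho\|_1/n$. By Markov's inequality, $G_\mu\in\mathcal G$ except with probability at most $\frac\alpha2\exp(-L^{4/5})$.

Let $V(t)=\lambda(S_0\cap\{X<t\})/n$. Apply (8) and Chebyshev's inequality, with deviation $1/J$, at the points $\Phi^{-1}(j/J)$, $1\le j<J$. By monotonicity,
$$\sup_t|V(t)-\pi_0\Phi(t)|\le2/J\tag{12}$$
except with probability at most $(J-1)J^2\|\rho\|_1/(4n)\le\alpha/(4J)$.

Suppose that $G_\mu\in\mathcal G$ and that (12) holds. Then $\pi_0\le\bar\pi$, and $\underline\pi\le\pi_0$ if $\mu\in\mathcal P_\epsilon$. Coverage follows from $\Lambda=1-V/F$ and $\Gamma=(\pi_0-V)/(1-F)$.

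*Excess.* Remain on this event and let $\mu\in\mathcal P_{\epsilon,p}$. For $G\in\mathcal G$, the function $g=M_G-M_{G_\mu}$ has $\|g\|_*^2\le4r_n$. If $z\in\mathbb H$ and $|z|\le\sqrt L$, the unit disc centered at $z+1$ lies in $\mathbb D$. For large $n$, the mean value inequality gives
$$|g(z+1)|^2\le\frac{\operatorname{area}(\mathbb D)}\pi\,e^{(|z|+2)^2}\,4r_n\le e^{|z|^2-L'},\qquad L'=L-2L^{4/5}.$$

Put $d\nu=\frac12e^{-\theta}d(G-G_\mu)$, so that $\|\nu\|\le1$ and $M_\nu(z)=g(z+1)/2$. If $G\{0\}\ge\pi_0$, then $\nu$ is nonnegative on $[0,\epsilon)$. If $G\{0\}\le\pi_0$ and $G$ has no mass in $(0,\epsilon)$, the same is true of $-\nu$. Fix $\kappa''\in(\kappa',\kappa)$. Since $L'\sim L$, Lemma 3 shows that $\bar\pi-\pi_0$ and $\pi_0-\underline\pi$ are both at most $\delta_n(\kappa'')$ for large $n$.

For the stated range of $t$, (12) implies $F(t)\ge(1-p)\Phi(t)/2$. Therefore
$$\bar\Lambda(t)-\Lambda(t)\le\frac{\delta_n(\kappa'')\Phi(t)+4/J}{F(t)}\le\frac{2\delta_n(\kappa'')}{1-p}+O(n^{-1/8}).$$
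The same bound holds for $\bar\Gamma-\Gamma$, using $1-\Phi$ and $1-F$. The exceptional event adds at most $\exp(-L^{4/5})+O(n^{-1/4})$ to the expectation. All these terms are $o(\delta_n(\kappa'))$. □

**Proof of Theorem 4.** Let $\mathcal F$ consist of the sets $\{s\in S:X(s)=g(s)\}$ of measure at least $\sqrt n$, as $g$ ranges over real-analytic functions on $\mathbb R^d$. This family is determined by the data. Since $Z$ is analytic, replacing $X$ by $\mu$ gives the same family, so $\mathcal F$ is not random.

Distinct real-analytic functions agree only on a set of measure zero. So $\mathcal F$ has at most $\sqrt n$ members, and each either equals $S_0$ or meets it in measure zero. The average of $\mu$ over a member is accordingly zero or at least $\epsilon$.

The average of $Z$ over a member is centered normal with variance at most $\|\rho\|_1/\sqrt n$. Let $\hat S_0$ be the union of the members on which $X$ has average below $\epsilon/2$. By a union bound, except with probability at most (7), $\hat S_0$ equals $S_0$ if $\lambda(S_0)\ge\sqrt n$ and is empty otherwise.

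Report 1 if $\hat S_0$ is empty, and otherwise substitute $\hat S_0$ for $S_0$ in (1). For large $n$, this gives coverage on $\mathcal P_\epsilon$. On $\mathcal P_{\epsilon,p}$, it gives the exact values of $\Lambda$ and $\Gamma$ outside the exceptional event. □

## 8. DISCUSSION

Theorem 1 leaves room for a statistic that improves on the supremum, as PGVW conjectured. Under (A) and (B), however, a consistent FNP envelope must use data outside the set being tested. The best excess then decays faster than every power of $1/\log n$ and more slowly than every power of $1/n$. Three questions remain.

First, our results are worst-case statements for fixed $\epsilon$. The means in the lower bounds have many components and heights of order $\log n$. Bounded signals, or signals with few components, may permit tighter envelopes.

Second, we have determined the leading term of the exponent only. We have no closed form for $\kappa$, and the tuning in Section 5 was chosen for the proof rather than for moderate $n$.

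Third, Theorems 2 and 4 do not cover continuum fields that are infinitely differentiable but not analytic. The transition between the two rates remains to be located.
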